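# SHARP LIMITS OF SPARSE HESSIAN PRECONDITIONING FOR FOURIER PSEUDO-SPECTRAL COMPUTATIONS OF FAST ROTATING BOSE–EINSTEIN CONDENSATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xue [*SIAM J. Sci. Comput.*, 46 (2024)] precondition the rotational Gross–Pitaevskii energy by a sparse finite difference approximation of its shifted pseudo-spectral Hessian. We ask how good any sparse approximation can be. We work in two dimensions with $n\to\infty$ grid points and nonlinearity strength $o(n)$, when the rigid rotation of the condensate occupies a fixed fraction $\vartheta\in(0,1)$ of the Nyquist frequency. We find an explicit threshold $\kappa_*\ge(1+\vartheta)^2/(1-\vartheta)^2$ for the condition number. A fixed condition number above $\kappa_*$ is attainable with $O(n)$ nonzeros, whereas one between $1$ and $\kappa_*$ takes $\Theta(n\log^2 n)$ nonzeros, even if the sparsity pattern is arbitrary. Central differences of every fixed order give unbounded condition numbers. Stencils of the same width with link variables approach $\kappa_*$ as the order grows, and the five-point version is optimal up to a factor $\pi^2/4$. For spectrally equivalent preconditioners that replace the linear part of the Hessian by a complex Hermitian stencil of fixed width, we also show that eigenvalue clustering cannot improve on the worst-case Chebyshev bound for $\kappa_*$. The lower bounds hold for every shift that makes the Hessian positive definite. The upper bounds assume that the shift is not too small.

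**Key words.** Bose–Einstein condensation, Hessian preconditioner, Fourier pseudo-spectral method, link variables, spectral sparsification, PCG

**MSC codes.** 65F08, 65F10, 65F50, 65N35, 35Q55

## 1. Introduction

The ground state of a two-dimensional rotating Bose–Einstein condensate (BEC) minimizes the Gross–Pitaevskii energy

$$
E(\phi)=\int\Big[\tfrac12|\nabla\phi|^2+V|\phi|^2+\tfrac\eta2|\phi|^4-\Omega\,\phi^*L_z\phi\Big],\qquad \|\phi\|=1. \tag{1.1}
$$

Here $V$ is the trap, $\eta\ge0$ the nonlinearity strength, $\Omega$ the rotational speed, and $L_z=i(y\partial_x-x\partial_y)$.

A successful approach to (1.1) combines a Fourier pseudo-spectral discretization with the preconditioned conjugate gradient (PCG) method [2]. Zhang and Xue [21] derived the Hessian in real arithmetic and showed that a shifted Hessian is an excellent ideal preconditioner. Sharp local rates for preconditioned gradient methods have since been obtained in [9, 10]. The ideal preconditioner is not sparse, so [21] replaces it by its eighth-order central difference counterpart before factorization. The loss incurred in this step is not analyzed there.

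Without rotation the loss is well understood. Orszag [18] showed that second-order differences precondition the Fourier Laplacian with condition number at most $\pi^2/4$, and wider stencils bring this number arbitrarily close to $1$. See [14, 16] for Chebyshev collocation, [11] for the known difficulty with first derivatives, and [7] for optimal band preconditioners for continuous Toeplitz symbols. With rotation, the symbol of the Hessian jumps at the Nyquist frequency. Jumps are known to spoil clustering for circulant preconditioners [20], and they clearly obstruct uniform approximation by a stencil with constant coefficients. These observations do not cover sparse matrices with arbitrary entries and patterns. General sparsification theory [3, 4, 5] does allow such matrices, but its lower bounds concern other, specially chosen, matrices.

In this paper, we determine how well a sparse matrix can approximate the shifted Hessian. Let $h$ be the mesh size and $R$ the radius of the condensate. The relevant parameter is $\vartheta=\Omega Rh/\pi$. It is not small in practice: in [21, section 8.3.1] with $\Omega=5$, we have $\vartheta\approx0.46$. We therefore let the number $n$ of grid points grow with $\vartheta$ fixed and $\eta=o(n)$ (Assumption 2.1). For the explicit number $\kappa_*$ in (2.4), we prove the following. All upper bounds require a condition on the shift (Assumption 2.2).

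- Central differences of any fixed order give unbounded condition numbers (Theorem 3.1).
- Link-variable differences of order $2p$ give condition numbers at most $\gamma_p\kappa_*+o(1)$, where $\gamma_1=\pi^2/4$ and $\gamma_p\to1$ (Theorem 3.2).
- For fixed $\kappa\in(1,\kappa_*)$, the sparsest preconditioner with condition number at most $\kappa$ has $\Theta(n\log^2n)$ nonzeros. As $\kappa$ approaches $1$, the sharp dependence on $\kappa$ is $(\kappa-1)^{-2}$ (Theorem 4.1).
- Among the local preconditioners of Definition 5.1, the best worst-case error of $k$ linear PCG steps is asymptotically the Chebyshev bound for $\kappa_*$. Its convergence factor is at least $\vartheta$ (Theorem 5.2).

To our knowledge these results are new, but several tools are borrowed. Link variables go back to Peierls [19] and are standard in superconductivity [8]. The upper bound in Theorem 4.1 uses the sparsification theorem of [3], and its lower bound ends with an $\ell^1$–$\ell^2$ counting step as in [4]. The proof of Theorem 5.2 is inspired by Laughlin's gauge argument [17] and adapts an argument of Pólya on polynomials [1]. The mesh size needed for accuracy, as opposed to preconditioning, is studied for finite elements in [15].

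Section 2 sets up the problem. Section 3 compares the two kinds of finite differences, section 4 treats arbitrary sparse matrices, and section 5 treats PCG. Conclusions are drawn in section 6.

## 2. Problem description and the symbol of the Hessian

### 2.1. The discrete Hessian operator

Discretize $[-L,L]^2$ with periodic boundary conditions and $n=N^2$ nodes $\mathbf x=(x,y)=hz$, where $N$ is even, $h=2L/N$, and $z\in\{-N/2,\dots,N/2-1\}^2$. Put $X=\mathbf x/L\in Q=[-1,1]^2$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$, with inner product $\langle u,v\rangle=\operatorname{Re}u^*v$, and complex matrices with their real forms.

Let $\phi=\phi_r+i\phi_g$ satisfy $h^2\phi^*\phi=1$, and let $\lambda=E(\phi)+\frac\eta2h^2\sum_z|\phi_z|^4$ be its chemical potential, where $E$ is the discrete energy. Define

$$
a=(a_1,a_2)=\Omega h(-y,x),\qquad V_\Omega=V-\tfrac12\Omega^2|\mathbf x|^2 .
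$$

Note that $a_j$ is constant on each grid line in direction $j$. Given $2\pi$-periodic functions $u_a(t)$ depending on a scalar $a$, let $\mathrm{Op}_j(u)$ act on each such line as the circulant with eigenvalue $u_{a_j}(t)$ on the mode $e^{itz_j}$. Put $\mathrm{Op}=\mathrm{Op}_1+\mathrm{Op}_2$. If $u_a(t)\ge c(a)$ for all $t$, then $\mathrm{Op}_j(u)\succeq\operatorname{diag}c(a_j)$.

After completing the square, $2h^2$ times the shifted Hessian inside the projectors in [21, (4.5)] becomes

$$
H=\mathrm{Op}(g)+W+B,\qquad g_a(t)=(t-a)^2\quad(|t|<\pi). \tag{2.1}
$$

Here $W=2h^2\operatorname{diag}(V_\Omega-\lambda+\sigma)$, $\sigma$ is the shift, and $B\succeq0$ is block diagonal with nodal blocks

$$
B_z=2h^2\eta\begin{pmatrix}3\phi_r^2+\phi_g^2&2\phi_r\phi_g\\2\phi_r\phi_g&\phi_r^2+3\phi_g^2\end{pmatrix}.
$$

As usual, the first derivative annihilates the Nyquist mode, so that it is real. Thus $g_a(\pi)=\pi^2+a^2$.

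For a real symmetric $M\succ0$, let $\operatorname{cond}(M)$ be the ratio of the extreme eigenvalues of $M^{-1}H$. We set $\operatorname{cond}(M)=\infty$ if $M$ is not positive definite. The number of nonzeros of $M$ is $\operatorname{nnz}(M)$.

### 2.2. The fast rotation regime

We consider a sequence of problems with $N\to\infty$. The letters $c,C$ denote positive constants independent of $N$.

**Assumption 2.1.**

(i) The number $b=\Omega hL>0$ is fixed, $\eta=o(n)$, and $H\succ0$.

(ii) As a function of $X$, $W$ converges uniformly to a continuous $w\ge0$ on $Q$.

(iii) The set $Z=\{w=0\}$ is nonempty, and $\vartheta:=\max_Z|a|_\infty/\pi\in(0,1)$.

Here $a=b(-X_2,X_1)$. The condensate lives near $Z$, and $\vartheta<1$ says that the grid resolves its rigid rotation. For the upper bounds we need one more assumption, in which $W_-$ denotes the negative part of $W$.

**Assumption 2.2.** One of the following holds.

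(S1) $W\succeq0$.

(S2) $w>0$ on $\partial Q$, the second differences of $W$ along grid lines inside $Q$ are $O(N^{-2})$, and $\lambda_{\min}(H)/\nu^2\to\infty$, where $\nu=\|B\|+\|W_-\|+1/N$.

*Example.* Take the harmonic plus quartic trap $V=c_2|\mathbf x|^2+c_4|\mathbf x|^4$ with $c_4>0$. Then

$$
V_\Omega=V_{\min}+c_4(|\mathbf x|^2-R^2)^2,\qquad R^2=\frac{\Omega^2-2c_2}{4c_4}.
$$

Let $\Omega\to\infty$ with $L/R\to\ell>1$ and $b=\pi\vartheta\ell$, so that $\Omega Rh\to\pi\vartheta$. Put $\mu=\lambda-V_{\min}$. If $h^2\mu\to0$ and $h^2\sigma\to0$, then (ii) and (iii) hold with $w=\frac12\pi^2\vartheta^2(\ell^2|X|^2-1)^2$.

At discrete ground states, $h^2\mu\to0$ follows from $\eta=o(n)$. Indeed, $0\le\mu\le2(E-V_{\min})$, and we may test the energy with a plane wave of frequency $a(X_0)$ cut off to an arbitrarily small square about $X_0\in Z$.

Condition (S1) holds for $\sigma\ge\mu$. If the unshifted matrix is positive semidefinite, as assumed in [21, section 7], then (S2) holds for

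$$
\sigma\gg h^2\big(\eta\|\phi\|_\infty^2+\mu+\Omega\big)^2 .
$$

We now define the *symbol* of $H$,

$$
f(X,\xi)=g_{a_1}(\xi_1)+g_{a_2}(\xi_2)+w(X). \tag{2.2}
$$

It jumps across the lines $\xi_j=\pi$. To measure the jumps, put, for nonempty $J\subset\{1,2\}$,

$$
f_J^\pm(X)=w(X)+\sum_{j\in J}(\pi\pm|a_j|)^2+\sum_{j\notin J}(|a_j|-\pi)_+^2. \tag{2.3}
$$

By Assumption 2.1(iii), $f_J^-\ge c>0$ on $Q$. The threshold is

$$
\kappa_*=\max_{X\in Q}\ \max_{J\neq\emptyset}\frac{f_J^+(X)}{f_J^-(X)}\ \ge\ \Big(\frac{1+\vartheta}{1-\vartheta}\Big)^2. \tag{2.4}
$$

The inequality follows by taking $X\in Z$. It is an equality if $Z$ meets $\partial Q$, since then $|a|_\infty\le\pi\vartheta$ on all of $Q$.

### 2.3. Two preliminary results

Call a matrix sequence *negligible* if it is the sum of one with norm $o(1)$ and one with rank $o(n)$. A squared Frobenius norm of size $o(n)$ suffices.

Call a node *bad* if $\|B_z\|>\beta_N:=\sqrt{\eta/n}$, and *good* otherwise. Since $\sum_z\|B_z\|=6\eta$, there are $o(n)$ bad nodes. Hence $B$ is negligible.

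Let $\operatorname{meas}$ be the normalized Lebesgue measure on $Q\times[-\pi,\pi]^2$. The next lemma is a standard Szegő-type theorem; cf. [12].

**Lemma 2.3.** *Let $A_N$ be real symmetric. Suppose that, up to a negligible term, it is a fixed Hermitian polynomial in diagonal matrices $u(X)$ and Fourier multipliers $v(\xi)$, where all these functions are Riemann integrable. Let its symbol $f_A$ be the same polynomial in the functions. Then $A_N$ has at least $2n(\operatorname{meas}\{f_A>0\}-o(1))$ positive eigenvalues.*

*Proof.* The commutator of $u(X)$ and $v(\xi)$ has norm $O(1/N)$ for trigonometric polynomials. By mean square approximation, its squared Frobenius norm is $o(n)$ in general. The normalized trace of $u(X)v(\xi)$ is a product of Riemann sums. Hence the moments of the eigenvalue distribution of the polynomial converge to those of $f_A$. Negligible terms do not change the limiting distribution, and $(0,\infty)$ is open. $\square$

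In particular, $H$ has symbol $f$. Since $f$ is continuous and zero at $(X,a(X))$ for $X\in Z$, we get $\lambda_{\min}(H)\to0$. Thus $\nu\to0$ under (S2).

**Lemma 2.4.** *Let Assumption 2.1 hold and $1<\kappa<\kappa_*$. There are a closed square $\Lambda\subset\operatorname{int}Q$, a vector $e\in\{0,\pm1\}^2$ with nonempty support $J$, a frequency $\xi^*$, and numbers $\delta>0$ and $f_+>\kappa f_->0$ such that, for $X\in\Lambda$ and $|\zeta|_\infty<\delta$,*

$$
\begin{aligned}
f(X,\xi^*+\zeta)&\le f_-\quad\text{if } e_j\zeta_j<0\text{ for all }j\in J,\\
f(X,\xi^*+\zeta)&\ge f_+\quad\text{if } e_j\zeta_j>0\text{ for all }j\in J.
\end{aligned}\tag{2.5}
$$

*Moreover, $e_ja_j\ge\delta$ on $\Lambda$ for $j\in J$, and $w\ge\delta$ on $\Lambda$ if $|J|=2$.*

*Proof.* By continuity, choose $J$ and an interior point $X_0$ with $a_1a_2\ne0$ and $f_J^+>\kappa f_J^-$. We may assume that $J$ contains each $j$ with $|a_j|\ge\pi$, because adding such a $j$ preserves $f_J^-$ and increases $f_J^+$.

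If $w(X_0)=0$, then $|a|_\infty<\pi$, and the ratio for $\{1,2\}$ is the mediant of the ratios for $\{1\}$ and $\{2\}$. In this case we may take $|J|=1$.

Put $e_j=\operatorname{sign}a_j(X_0)$ and $\xi_j^*=\pi$ for $j\in J$, and $\xi_j^*=a_j(X_0)$ otherwise. The one-sided limits of $f$ at $(X_0,\xi^*)$ that appear in (2.5) are $f_J^-(X_0)$ and $f_J^+(X_0)$. Take $\Lambda$ and $\delta$ small. $\square$

## 3. Finite difference Hessian preconditioners

The central difference formula of order $2p$ for $-h^2\partial^2$ has the symbol

$$
s_p(t)=\sum_{m=1}^p\frac{2\,(2\sin(t/2))^{2m}}{m^2\binom{2m}{m}},
$$

a partial sum of a series that converges to $t^2$ on $[-\pi,\pi]$. The ratio of the tail to the partial sum increases with $|t|$. Therefore

$$
t^2/\gamma_p\le s_p(t)\le t^2\quad(|t|\le\pi),\qquad\gamma_p:=\pi^2/s_p(\pi). \tag{3.1}
$$

We have $\gamma_1=\pi^2/4$, $\gamma_4\approx1.52$, and $\gamma_p\downarrow1$.

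### 3.1. Central differences

The function $d_p=s_p'/2$ is an odd trigonometric polynomial of degree $p$ equal to $t+O(t^{2p+1})$. It is therefore the symbol of the central formula for $-ih\partial$. The central difference Hessian is

$$
F^{(p)}=\mathrm{Op}\big(s_p(t)-2ad_p(t)+a^2\big)+W+B,
$$

and [21] uses $p=4$.

**Theorem 3.1.** *Under Assumption 2.1, $\operatorname{cond}(F^{(p)})\to\infty$ for every fixed $p$.*

*Proof.* The even trigonometric polynomial $1-d_p'$ has degree $p$, mean $1$, and a zero of order $2p$ at the origin. It thus equals $(2\sin(t/2))^{2p}/\binom{2p}p$. Differentiation gives

$$
s_p(a)-2ad_p(a)+a^2=\frac{2}{\binom{2p}p}\int_0^{|a|}t\,(2\sin(t/2))^{2p}\,dt>0\qquad(a\ne0).
$$

Let $f_F$ be the symbol of $F^{(p)}$, and take $X\in Z\setminus\{0\}$. At $\xi=a(X)$ we have $f=0<f_F$. At $\xi=0$ we have $f=f_F>0$. Both symbols are continuous at these points.

By Lemma 2.3, for every $C$ and all large $N$, both $F^{(p)}-CH$ and $2H-F^{(p)}$ have a positive eigenvalue. Hence $\operatorname{cond}(F^{(p)})\ge C/2$. $\square$

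### 3.2. A link-variable preconditioner

Central differences are accurate near $\xi=0$, whereas the small eigenvalues of $H$ come from $\xi\approx a$. We therefore recenter the stencil. Let $\bar a$ be the point of $[-\pi,\pi]$ nearest to the scalar $a$, and define

$$
M^{(p)}=\mathrm{Op}(g^{(p)})+W+B,\qquad g^{(p)}_a(t)=s_p(t-\bar a)+(a-\bar a)^2. \tag{3.2}
$$

In other words, the Laplacian weight at offset $l$ in direction $j$ is multiplied by $e^{-il\bar a_j}$. The matrices $M^{(p)}$ and $F^{(p)}$ couple the same nodes.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, for every fixed $p$,*

$$
M^{(p)}\preceq H\preceq(\gamma_p\kappa_*+o(1))\,M^{(p)} .
$$

To handle small shifts, we use a weight that vanishes to fourth order at $t=a$. Fix $a_0\in(\pi\vartheta,\pi)$ and put

$$
y_a(t)=\begin{cases}(2-2\cos(t-a))^2,&|a|\le a_0,\\1,&|a|>a_0,\end{cases}\qquad Y=\mathrm{Op}(y).
$$

The function $(u^2-2+2\cos u)/(2-2\cos u)^2$ is smooth for $|u|\le\pi+a_0$. Consequently,

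$$
g_a-g_a^{(1)}=y_a\,\tilde g_a, \tag{3.3}
$$

where $\tilde g_a$ is bounded and has bounded variation over a period, uniformly for $|a|\le b$.

**Lemma 3.3.** *Under Assumption 2.1 and* (S2), *the matrix $H_+=H+2\nu I$ satisfies*

$$
\|Y^{1/2}(H^{-1}-H_+^{-1})Y^{1/2}\|\to0 .
$$

*Proof.* See Appendix A. $\square$

*Proof of Theorem 3.2.* Let $\omega_a(t)=\operatorname{dist}(t-\bar a,2\pi\mathbb Z)^2+(a-\bar a)^2$. We have

$$
\omega_a/\gamma_p\le g_a^{(p)}\le\omega_a\le g_a .
$$

The first two inequalities are (3.1). The last is clear for $|a|\le\pi$, and for $a>\pi$ it follows from $(a-t)^2\ge(a-\pi)^2+(\pi-t)^2$. The case $a<-\pi$ is symmetric. Thus $M^{(p)}\preceq H$.

Next, for $\kappa\ge1$,

$$
\kappa\omega_a-g_a\ge\min\big\{(\kappa-1)(|a|-\pi)_+^2,\ \kappa(\pi-|a|)^2-(\pi+|a|)^2\big\}. \tag{3.4}
$$

To see this, let $a\ge0$ and $t\in[-\pi,\pi)$. If $a<\pi$ and $t>a-\pi$, then $\omega_a=g_a$. In all other cases, $\omega_a\ge(\pi-a)^2$ and $g_a\le(\pi+a)^2$.

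Assume (S1) and fix $\kappa>\kappa_*$. By (3.4), the matrix $\kappa(\mathrm{Op}(\omega)+W)-(\mathrm{Op}(g)+W)$ is bounded below by a diagonal matrix. At a given node, let $J$ be the set of directions in which the second term attains the minimum in (3.4). If $J=\emptyset$, the diagonal entry is nonnegative because $W\succeq0$. Otherwise it equals

$$
\kappa f_J^--f_J^++o(1)\ge(\kappa-\kappa_*)c+o(1).
$$

Since $W,B\succeq0$, we obtain $H\preceq\kappa\gamma_pM^{(p)}$ for large $N$.

Now assume (S2). The case already proved applies with $W+2\nu I$ in place of $W$. For $\Delta_p=H-M^{(p)}\succeq0$, it gives

$$
\|\Delta_p^{1/2}H_+^{-1}\Delta_p^{1/2}\|\le1-\frac1{\kappa\gamma_p}.
$$

By (3.3), $\Delta_p\preceq\Delta_1\preceq CY$. Lemma 3.3 therefore lets us replace $H_+$ by $H$ at the cost of $o(1)$. This means $M^{(p)}\succeq(1/(\kappa\gamma_p)-o(1))H$. In both cases, let $\kappa\downarrow\kappa_*$. $\square$

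For later use, we note that under the same assumptions

$$
Y\preceq CH. \tag{3.5}
$$

Indeed, $y_a\le4g_a$ for $|a|\le a_0$, and $W\ge c$ on the lines with $|a_j|>a_0$. This proves (3.5) under (S1). Under (S2) it proves $Y\preceq CH_+$, and Lemma 3.3 gives (3.5).

## 4. The sparsity threshold

We now allow arbitrary entries and arbitrary patterns. Define

$$
\mathcal Z(\kappa)=\min\{\operatorname{nnz}(M):\ M=M^T\in\mathbb R^{2n\times2n},\ \operatorname{cond}(M)\le\kappa\}.
$$

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

(i) *For fixed $\kappa>\kappa_*$, $\mathcal Z(\kappa)=\Theta(n)$.*

(ii) *For fixed $\kappa_1\in(1,\kappa_*)$, there are $c,C>0$ such that, for large $n$ and all $\kappa\in[1+n^{-1/16},\kappa_1]$,*

$$
c\,\frac{n\log^2n}{(\kappa-1)^2}\le\mathcal Z(\kappa)\le C\,\frac{n\log^2n}{(\kappa-1)^2}. \tag{4.1}
$$

*The lower bounds do not require Assumption 2.2.*

*Proof.* Part (i) follows from Theorem 3.2 with $p$ large, since a positive definite matrix has at least $2n$ nonzeros.

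*Lower bound in* (ii). The idea is that $M$ must distinguish the two sides of the jump on each of about $\log N$ frequency scales.

Scale $M$ so that $H\preceq M\preceq\kappa H$, and apply Lemma 2.4 with $\kappa_1$. Choose an $m\times m$ array of nodes in $\Lambda$ with $m\ge cN$, and let $\mathcal G$ be its set of good nodes. Let $\mathcal J$ denote multiplication by $i$. The map $A\mapsto\frac12(A+\mathcal J^TA\mathcal J)$ preserves order and produces complex Hermitian matrices. Apply it to $H$ and $M$, and restrict the results to $\mathcal G$. We obtain complex matrices $H'$ and $M'$ with

$$
H'\preceq M'\preceq\kappa H',\quad\|H'\|\le C,\quad\|M'-H'\|\le C(\kappa-1),\quad\operatorname{nnz}(M')\le\operatorname{nnz}(M).
$$

Define

$$
v_t(z)=m^{-1}e^{i(\xi^*+te)\cdot z}\quad(z\in\mathcal G),\qquad\psi(t)=v_t^*M'v_t,
$$

and let $t_1=N^{-3/4}$ and $t_0=N^{-1/2}$.

Restoring the bad nodes changes $v_t$ by $o(1)$ in norm. Hence, up to $o(1)$, $v_t^*H'v_t$ is an average of $f(X,\xi)$. In this average $X$ runs over the array, and $\xi$ is weighted by the squared Fourier coefficients of the cut-off plane wave. These weights are products of Fejér kernels of order $m$ centered at $\xi^*+te$. Their mass at distance more than $|t|/2$ from the center is $O(1/(m|t|))$.

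By (2.5), uniformly for $t\in[t_1,t_0]$, we get $\psi(t)\ge f_+-o(1)$ and $\psi(-t)\le\kappa_1f_-+o(1)$. Therefore

$$
\mathcal I:=\int_{t_1}^{t_0}\frac{\psi(t)-\psi(-t)}t\,dt\ge c\log N. \tag{4.2}
$$

On the other hand, $\big|\int_{t_1}^{t_0}\sin(st)\,dt/t\big|\le C\min\{1,|s|t_0\}$ for all real $s$. Expanding $\psi$ gives

$$
\mathcal I\le\frac C{m^2}\sum_{z,z'\in\mathcal G}|M'_{zz'}|\,\min\{1,t_0|z-z'|\}. \tag{4.3}
$$

Each row has $O(N^{1/2})$ entries with $|z-z'|\le N^{1/4}$, and its Euclidean norm is $O(1)$. These entries have absolute sum $O(N^{1/4})$ per row, so they contribute $O(1)$ to (4.3).

The entries of $H'$ at distance $d$ lie on grid lines and are $O(1/d)$, by summation by parts, because $g_a$ has bounded variation. The entries of $M'$ with $|z-z'|>N^{1/4}$ thus have Frobenius norm at most

$$
\|M'-H'\|_F+CmN^{-1/8}\le Cm(\kappa-1+N^{-1/8})\le Cm(\kappa-1).
$$

By the Cauchy–Schwarz inequality,

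$$
\mathcal I\le C+Cm^{-1}(\kappa-1)\sqrt{\operatorname{nnz}(M)} .
$$

Comparison with (4.2) proves the lower bound.

*Upper bound in* (ii). We use [3, Theorem 3.1] in the following form. Given $v_l\in\mathbb R^D$ and $d>1$, there are weights $s_l\ge0$, at most $\lceil dD\rceil$ of them nonzero, such that

$$
\sum v_lv_l^T\preceq\sum s_lv_lv_l^T\preceq\Big(\frac{\sqrt d+1}{\sqrt d-1}\Big)^2\sum v_lv_l^T .
$$

By (3.3), $H-M^{(1)}$ is a sum of matrices $KGK$, one for each of the $2N$ grid lines. Here $K$ is the circulant with symbol $\sqrt{y_a}$, which has at most three diagonals, and $G$ is the circulant with symbol $\tilde g_a$. By summation by parts, the real form of $G$ has absolute row sums at most $C\log N$.

With $\mathbf e_l$ the coordinate vectors of $\mathbb R^{2N}$, this real form is a diagonal matrix plus

$$
\sum_{l<l'}|G_{ll'}|\,(\mathbf e_l+\operatorname{sign}(G_{ll'})\mathbf e_{l'})(\mathbf e_l+\operatorname{sign}(G_{ll'})\mathbf e_{l'})^T .
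$$

The sum has norm at most $C\log N$. For $\varepsilon\in(0,1)$, sparsify it with $d=C\varepsilon^{-2}\log^2N$. This yields $G'$ with $G\preceq G'\preceq G+\varepsilon I$ and $O(N\varepsilon^{-2}\log^2N)$ nonzeros.

The matrix $M=M^{(1)}+\sum KG'K$ has $O(n\varepsilon^{-2}\log^2n)$ nonzeros. By (3.5),

$$
H\preceq M\preceq H+\varepsilon Y\preceq(1+C\varepsilon)H .
$$

Take $\varepsilon=c(\kappa-1)$. $\square$

*Remark.* Under Assumption 2.1, $\operatorname{nnz}(M)=o(n\log^2n)$ implies $\liminf\operatorname{cond}(M)\ge\kappa_*$. This covers every incomplete Cholesky preconditioner whose factor has $o(\log n)$ nonzeros in each column, for any ordering and any dropping rule. For the data of [21, section 8.3.1] with $\Omega=5$, we have $R\approx9.2$ and $h=1/32$, and the right-hand side of (2.4) is about $7.2$.

## 5. Behavior of PCG with local preconditioners

A large condition number need not slow PCG down if the eigenvalues form a few clusters. We now show that this cannot happen when the linear part of $H$ is replaced by a stencil, even one with arbitrary variable coefficients.

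**Definition 5.1.** A sequence of preconditioners is *local* if there are fixed $r$ and $C_0$ such that

- $M=S+B$, where $S$ is complex Hermitian and couples only nodes within periodic distance $r$;
- $C_0^{-1}H\preceq M\preceq C_0H$.

Consider linear PCG for a system with matrix $H$. By [13], the largest relative $H$-norm error after $k$ steps, over all initial errors, equals

$$
\mathcal E_k(M)=\min_{\deg q\le k,\ q(0)=1}\ \max_{\alpha\in\operatorname{spec}(M^{-1}H)}|q(\alpha)| .
$$

Put $\vartheta_*=(\sqrt{\kappa_*}-1)/(\sqrt{\kappa_*}+1)$. By (2.4), $\vartheta_*\ge\vartheta$.

**Theorem 5.2.** *Under Assumption 2.1, every local sequence satisfies, for each fixed $k$,*

$$
\liminf_{N\to\infty}\mathcal E_k(M)\ge\frac{2\vartheta_*^k}{1+\vartheta_*^{2k}} . \tag{5.1}
$$

*If Assumption 2.2 also holds, then $\limsup_{N\to\infty}\mathcal E_k(M^{(p)})$ tends to the right-hand side as $p\to\infty$.*

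The main step is to show that the spectrum fills a set of logarithmic length at least $\log\kappa_*$.

**Proposition 5.3.** *Let Assumption 2.1 hold, let $M$ be local, and fix $\rho>1$. Let $\Sigma_\rho$ be the union of the intervals $[\alpha,\rho\alpha]$ over all eigenvalues $\alpha$ of $M^{-1}H$. Then*

$$
\liminf_{N\to\infty}\int_{\Sigma_\rho}\frac{dt}t\ge\log\kappa_* .
$$

*Proof.* We shift all frequencies slightly by a gauge transformation. This barely changes $M$ and leaves the eigenvalues of the pencil unchanged, but it moves many modes of $H$ across the jump.

Fix $\kappa\in(1,\kappa_*)$, apply Lemma 2.4, and define $\varepsilon$ by $(1+\varepsilon)/(1-\varepsilon)=\rho$. Let $0<\tau<\delta$, and choose $\tau_N\in(2\pi/N)\mathbb Z$ with $\tau_N\to\tau$. Constants below may depend on $\kappa$ and $\varepsilon$, but not on $\tau$. Put

$$
\Theta_t=\operatorname{diag}(e^{ite\cdot z}),\qquad U=1_{\Lambda^c}+1_\Lambda\Theta_{\tau_N},\qquad H'=U^*HU,\qquad M'=U^*MU .
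$$

Conjugation by $\Theta_{\tau_N}$ translates Fourier multipliers, and $1_\Lambda$ commutes with them up to negligible terms. Hence $H'$ has the symbol $f(X,\xi+\tau e1_\Lambda(X))$ in the sense of Lemma 2.3.

For a sufficiently large constant $C_1$, let $m_\tau=\operatorname{meas}\{X\in\Lambda,\ f\le C_1\tau^2\}$. Then $m_\tau=O(\tau^2)$, and $m_\tau=0$ for small $\tau$ if $|J|=2$. In both cases,

$$
m_\tau=o(\tau^{|J|})\qquad(\tau\to0). \tag{5.2}
$$

We claim that there are $n_0=2n(m_\tau+o(1))$ and $n_1\ge c\tau^{|J|}n$ such that, as quadratic forms,

(a) $H'\succeq(1-\varepsilon)H$ on a subspace of codimension at most $n_0$;

(b) $H'\succeq\kappa H$ on a subspace of dimension $n_1$;

(c) $M'\preceq(1+\varepsilon)M$ on a subspace of codimension at most $n_0$.

For (a), recall that $e_ja_j>\tau$ on $\Lambda$ for $j\in J$. Crossing the Nyquist frequency therefore only increases the symbol: $g_{a_j}(t+\tau e_j)\ge(t+\tau e_j-a_j)^2$ for almost every $|t|<\pi$. Thus

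$$
\sqrt{f(X,\xi+\tau e)}\ge\sqrt{f(X,\xi)}-2\tau
$$

for $X\in\Lambda$ and almost every $\xi$. The symbol of $H'-(1-\varepsilon)H$ is then positive outside a set of measure $m_\tau$, and Lemma 2.3 applies.

For (b), let $X\in\Lambda$ and $\xi=\xi^*+\zeta$, with $|\zeta|_\infty<\delta$ and $-\tau<e_j\zeta_j<0$ for $j\in J$. By (2.5), the symbol of $H'-\kappa H$ is positive on this set, which has measure $c\tau^{|J|}$.

For (c), let $v$ vanish at the bad nodes and at the nodes outside $\Lambda$ within distance $r$ of $\Lambda$. These are $o(n)$ conditions. Then $M$ does not couple $v_1=1_\Lambda v$ to $v-v_1$. The function

$$
\psi(t)=\langle\Theta_tv_1,(S+\beta_NI)\Theta_tv_1\rangle
$$

is a trigonometric polynomial of degree at most $2r$. Since $0\preceq B\preceq\beta_NI$ at good nodes,

$$
0\le\langle\Theta_tv_1,M\Theta_tv_1\rangle\le\psi(t)\le\langle\Theta_tv_1,M\Theta_tv_1\rangle+\beta_N\|v_1\|^2\le C\|v_1\|^2 .
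$$

Bernstein's inequality gives $|\psi''|\le C\|v_1\|^2$. Nonnegativity of $\psi$ then gives $\psi'(0)^2\le C\|v_1\|^2\psi(0)$. By Taylor's formula, $\psi(\tau_N)\le(1+\varepsilon/2)\psi(0)+C\tau^2\|v_1\|^2$. Since $\beta_N\le\tau^2$ for large $N$,

$$
\langle v,M'v\rangle\le(1+\varepsilon/2)\langle v,Mv\rangle+C\tau^2\|1_\Lambda v\|^2 .
$$

By Lemma 2.3, $C\tau^21_\Lambda\preceq\varepsilon H/(2C_0)\preceq\varepsilon M/2$ on a subspace of codimension at most $2n(m_\tau+o(1))$. This proves (c).

By (a) and (b), $H^{-1/2}H'H^{-1/2}$ has at most $n_0$ eigenvalues below $1-\varepsilon$, and at least $n_1$ eigenvalues that are at least $\kappa$. Let $\Pi$ be the orthogonal projector onto its $n_1$ leading eigenvectors, and put

$$
\widehat H=H^{1/2}\big(I+(\kappa-1)\Pi\big)H^{1/2}.
$$

Then $H'\succeq(1-\varepsilon)\widehat H$ on a subspace of codimension at most $n_0$.

Let $\mathcal N(t)$ and $\widehat{\mathcal N}(t)$ count the eigenvalues of $M^{-1}H$ and $M^{-1}\widehat H$ that are at most $t$. We have $H\preceq\widehat H\preceq\kappa H$, $\operatorname{rank}(\widehat H-H)=n_1$, and $\det\widehat H=\kappa^{n_1}\det H$. It follows that $\mathcal N-\widehat{\mathcal N}$ takes values in $[0,n_1]$, vanishes outside $[C_0^{-1},\kappa C_0]$, and satisfies

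$$
\int_0^\infty\big(\mathcal N(t)-\widehat{\mathcal N}(t)\big)\frac{dt}t=n_1\log\kappa. \tag{5.3}
$$

The pencils $(H',M')$ and $(H,M)$ have the same eigenvalues, so $H'\preceq(t/\rho)M'$ on a subspace of dimension $\mathcal N(t/\rho)$. Intersect it with the subspace in (c) and the subspace on which $H'\succeq(1-\varepsilon)\widehat H$. On the intersection $\widehat H\preceq tM$, so

$$
\widehat{\mathcal N}(t)\ge\mathcal N(t/\rho)-2n_0 .
$$

For $t\notin\Sigma_\rho$ we have $\mathcal N(t)=\mathcal N(t/\rho)$, and hence $\mathcal N(t)-\widehat{\mathcal N}(t)\le2n_0$. Now (5.3) gives

$$
\log\kappa\le\int_{\Sigma_\rho}\frac{dt}t+\frac{2n_0}{n_1}\log(\kappa C_0^2).
$$

Let $N\to\infty$, then $\tau\to0$ using (5.2), and finally $\kappa\uparrow\kappa_*$. $\square$

*Proof of Theorem 5.2.* Write a minimizing polynomial as $q(t)=\prod_{l=1}^k(1-\zeta_lt)$ with $\zeta_l\in\mathbb C$. Projecting each $\zeta_l$ onto $[C_0^{-1},C_0]$ does not increase $|q|$ on that interval. We may therefore assume that all roots lie there. Then $q'$ is bounded on $[0,2C_0]$ in terms of $k$ and $C_0$.

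For $1<\rho\le2$, let $\Gamma$ be the union of $\Sigma_\rho$ and the roots of $q$. It is a finite union of compact, possibly degenerate, intervals, and

$$
|q|\le\mathcal E_k(M)+C(\rho-1)\quad\text{on }\Gamma. \tag{5.4}
$$

We close the gaps of $\Gamma$ by a multiplicative version of Pólya's argument. If $(u,v)$ is a gap, multiply all roots and all points of $\Gamma$ in $[v,\infty)$ by $s=u/v$. This preserves $\int_\Gamma dt/t$. A factor $|1-t/\alpha|$ is unchanged if the point $t$ and the root $\alpha$ lie on the same side of the gap. Otherwise it does not increase, because

$$
0\le1-\frac t{s\alpha}\le1-\frac t\alpha\quad(t\le u,\ \alpha\ge v),\qquad0\le\frac{st}\alpha-1\le\frac t\alpha-1\quad(t\ge v,\ \alpha\le u).
$$

After finitely many steps, (5.4) holds on a single interval for a polynomial of degree $k$ equal to $1$ at the origin. By Proposition 5.3, the endpoints of this interval have ratio at least $\kappa_*-o(1)$. Chebyshev's theorem gives

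$$
\liminf_{N\to\infty}\mathcal E_k(M)+C(\rho-1)\ge T_k\Big(\frac{\kappa_*+1}{\kappa_*-1}\Big)^{-1}=\frac{2\vartheta_*^k}{1+\vartheta_*^{2k}},
$$

where $T_k$ is the Chebyshev polynomial. Letting $\rho\downarrow1$ proves (5.1).

Finally, $M^{(p)}$ is local by Theorem 3.2. The usual Chebyshev upper bound with condition number $\gamma_p\kappa_*+o(1)$ proves the last assertion. $\square$

## 6. Conclusions

In the regime of Assumptions 2.1 and 2.2, the jump of the symbol at the Nyquist frequency fixes the best condition number $\kappa_*$ attainable with $O(n)$ nonzeros. Link-variable stencils approach this value, and central differences of fixed order lose spectral equivalence altogether. Going below $\kappa_*$ costs a factor of order $\log^2n$ in the number of nonzeros. For local preconditioners, $\kappa_*$ also determines the worst-case convergence of linear PCG.

The results are asymptotic and two-dimensional, and we report no timings. They do not restrict dense preconditioners with fast application, such as those based on FFTs or spectral multigrid [6], and they do not give iteration counts for nonlinear PCG. They do suggest a change to the method of [21] that keeps its stencil width: factor $M^{(4)}$ in place of $F^{(4)}$.

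## Appendix A. Proof of Lemma 3.3

Let $A=M^{(1)}+2\nu I$. Since $W+2\nu I\succeq\nu I$, we have $\nu\|v\|\le\|Av\|$ for all $v$. We first show that

$$
\|Y^{1/2}A^{-1}\|\le C. \tag{A.1}
$$

Choose a smooth function $\chi(X)\in[0,1]$ that equals $1$ near $Z$ and has compact support in $\{X\in\operatorname{int}Q:|a|_\infty<a_0\}$. Put $v_1=\chi v$ and $v_2=v-v_1$. As $A$ couples only nearest neighbors, $\|[A,\chi]\|\le C/N\le C\nu$. Thus

$$
\|Av_1\|+\|Av_2\|\le C\|Av\| .
$$

On the support of $v_2$ we have $W\ge c$. Hence $c\|v_2\|^2\le\langle v_2,Av_2\rangle$, which gives $\|Y^{1/2}v_2\|\le C\|v_2\|\le C\|Av\|$.

To treat $v_1$, introduce the unitary matrices $U_j=\mathrm{Op}_j(e^{i(t-\bar a)})$, and put $K_j=2I-U_j-U_j^*$ and $D_j=U_j-I$. By the choice of $\chi$,

$$
\langle v_1,Yv_1\rangle=\|K_1v_1\|^2+\|K_2v_1\|^2,\qquad(A-B)v_1=(K_1+K_2+W+2\nu I)v_1 .
$$

For any matrix $G$, direct expansion gives

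$$
K_jG+GK_j=D_j^*GD_j+D_jGD_j^*+\big(2G-U_j^*GU_j-U_jGU_j^*\big). \tag{A.2}
$$

We apply (A.2) to two positive semidefinite matrices $G$.

- For $G=W+2\nu I$ and $j=1,2$, the bracket is a second difference of $W$. It is $O(N^{-2})$ on the support of $v_1$.
- For $G=K_2$ and $j=1$, we use the relation $U_2U_1=e^{4ib/N}U_1U_2$, valid near the support of $v_1$. The bracket acts on $v_1$ as $-(2-2\cos(4b/N))(U_2+U_2^*)$, which is again $O(N^{-2})$.

All cross terms in $\|(K_1+K_2+W+2\nu I)v_1\|^2$ are therefore at least $-CN^{-2}\|v_1\|^2$. Since $\|B\|\le\nu$ and $1/N\le\nu$, we obtain

$$
\langle v_1,Yv_1\rangle\le\|(A-B)v_1\|^2+CN^{-2}\|v_1\|^2\le C\|Av\|^2 .
$$

This proves (A.1).

Next, $H_+=A+\Delta_1$ with $0\preceq\Delta_1\preceq CY$. The resolvent identity gives

$$
\Delta_1^{1/2}H_+^{-1}=\big(I+\Delta_1^{1/2}A^{-1}\Delta_1^{1/2}\big)^{-1}\Delta_1^{1/2}A^{-1},\qquad Y^{1/2}H_+^{-1}=Y^{1/2}A^{-1}\big(I-\Delta_1H_+^{-1}\big).
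$$

By (A.1), the first matrix is bounded, and hence so is the second. Finally,

$$
0\preceq H^{-1}-H_+^{-1}=2\nu H^{-1}H_+^{-1}\preceq\Big(2\nu+\frac{4\nu^2}{\lambda_{\min}(H)}\Big)H_+^{-2},
$$

and the scalar factor tends to zero by (S2). $\square$
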